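# MINIMAX RATES FOR THE SINGLE-INDEX INTENSITY MODEL UNDER FINITE-ORDER CUMULANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A single-index model is meant to turn the estimation of an intensity with $p$ covariates into a one-dimensional problem. We study how much of this reduction survives when the point process is only known to have integrable factorial cumulants up to order $k$. Let $d=1+(p-1-\lfloor k/4\rfloor)_+/\lfloor k/2\rfloor$. For bounded covariates and a link in a known Hölder ball of order $\nu$, one estimator, the same for all $k$, has mean squared error $O(N^{-2\nu/(2\nu+d)})$ on a window of area $N$. If $2\nu+d>p$ and the covariates satisfy a bounded-density condition, this is the minimax rate, even among processes whose first $k$ product densities are exactly Poisson. Under these conditions, second-order assumptions give no reduction of dimension, fourth-order assumptions halve the dimension, and the one-dimensional rate requires $k\ge4(p-1)$. The lower bound comes from nearly flat links, and for $d>1$ it also identifies the smallest covariate effect that can be distinguished from dependence between the points. For generic pixel covariates we prove a weaker lower bound that holds for every $\nu$.

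*Key words and phrases:* Curse of dimensionality, factorial cumulants, minimax rate, moment problem, single-index model, spatial point processes.

## 1. Introduction

Analyses of a spatial point pattern often aim to relate its intensity to covariates without modeling the interaction between the points. Let $X$ be a point process on a window $W\subset\mathbb R^2$ of area $N$, and let $\mathbf Z(s)\in\mathbb R^p$ be a covariate map, on which we condition throughout. For a parametric intensity, the Poisson likelihood yields consistent and asymptotically normal estimates well beyond the Poisson case (Schoenberg (2005); Waagepetersen and Guan (2009)). Weak dependence changes the variance and leaves the rate unchanged. It is commonly expressed by requiring the first few factorial cumulants to be integrable. Guan and Loh (2007), for example, use four.

Fang and Loh (2017), building on Ichimura (1993), introduced the model

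$$\lambda(s)=\rho(\mathbf Z(s)^{\mathrm T}\boldsymbol\beta),\qquad |\boldsymbol\beta|=1, \tag{1.1}$$

with an unknown link $\rho$. They studied the estimation of $\boldsymbol\beta$ under mixing conditions and moments of sufficiently high order. They expected the main gain from (1.1) to lie in predicting the intensity, and examined its integrated squared error by simulation.

The attraction of (1.1) is that it has one nonparametric dimension. In regression with independent errors, a link of smoothness $\nu$ gives the squared-error rate $N^{-2\nu/(2\nu+1)}$ (Gaïffas and Lecué (2007)), in place of the rate $N^{-2\nu/(2\nu+p)}$ for an unstructured function (Stone (1982)). Even under pointwise loss, the unknown direction costs only a logarithm (Lepski and Serdyukova (2014)). For Poisson processes, Yara and Terada (2026) obtained nearly minimax rates for intensities with a compositional structure.

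Less is known without the Poisson assumption. Lin et al. (2025, Theorem 5) bounded the error of a kernel estimator in a semiparametric intensity model under integrable cumulants of finite order. Their bound worsens as the order decreases and as the parametric dimension grows. It is an upper bound, and does not say whether such a loss is real.

In this paper we show that, for (1.1), the loss is real, and we compute it. If factorial cumulants are integrable up to order $k\ge2$, the model has effective dimension

$$d=1+\frac{(p-1-\lfloor k/4\rfloor)_+}{\lfloor k/2\rfloor}. \tag{1.2}$$

More precisely, the rate $N^{-2\nu/(2\nu+d)}$ is attained for every $\nu>0$ and every bounded covariate map. It cannot be improved when $2\nu+d>p$ and the covariates satisfy the bounded-density condition A3 below. With six covariates, as in the restaurant data of Fang and Loh, (1.2) takes the following values.

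| $k$ | 2 | 4 | 6 | 8 | 12 | 16 | $\ge20$ |
|---|---|---|---|---|---|---|---|
| $d$ | 6 | 3 | 7/3 | 7/4 | 4/3 | 9/8 | 1 |

For the lower bound we construct a process that has the first $k$ product densities of a homogeneous Poisson process, and yet is close in total variation to a mixture of Poisson processes with single-index intensities. Thus knowing the pair correlation function, or all $k$ cumulants, would not improve the rate.

Several ideas have earlier sources. Baddeley and Silverman (1984) gave a non-Poisson process with Poisson second-order structure. Duality between prescribed moments and nonnegative polynomials is classical (Karlin and Studden (1966)). It was applied to $k$-wise independence by Bazzi (2009) and Benjamini, Gurel-Gurevich and Peled (2012), and to point processes by Kuna, Lebowitz and Speer (2011). Lepski, Nemirovski and Spokoiny (1999) used moment matching for minimax lower bounds. Baraud (2000) and Han and Wellner (2019) studied the effect of having finitely many moments when errors are independent; here the difficulty is dependence. Mastrilli (2025) studied minimax estimation of the structure factor under a fourth-order cumulant condition. To our knowledge, the rate determined by (1.2) is new.

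Section 2 defines the estimator and Section 3 contains the main results. Section 4 comments on computation, and Section 5 on the scope of the results. The lemmas are in the Appendix.

## 2. Method

Write $\|f\|^2=N^{-1}\int_Wf^2$, and let $|\cdot|$ denote the Euclidean norm of a vector. The covariates are scaled so that $|\mathbf Z(s)|\le1$. Fix $\nu>0$ and $L\ge2$, and put $r=\lceil\nu\rceil-1$. Let $\mathcal F$ be the set of intensities (1.1) with $\rho:[-1,1]\to[0,L]$ satisfying

$$\max_{l\le r}\|\rho^{(l)}\|_\infty\le L,\qquad |\rho^{(r)}(u)-\rho^{(r)}(v)|\le L|u-v|^{\nu-r}.$$

For an integer $K\ge1$, let $\Theta_K$ be a maximal $1/K$-separated subset of the unit sphere. Its cardinality is of order $K^{p-1}$. Divide $[-1,1]$ into $K$ equal intervals. For $\theta\in\Theta_K$, let $W_{\theta b}$ be the set of $s\in W$ for which $\mathbf Z(s)^{\mathrm T}\theta$ lies in the $b$th interval. Let $\phi(z)$ be the vector of all monomials in $z\in\mathbb R^p$ of degree at most $r$, and set

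$$f_{\theta,\mathbf c}(s)=\sum_{b=1}^K1_{W_{\theta b}}(s)\,\mathbf c_b^{\mathrm T}\phi(\mathbf Z(s)).$$

Polynomials in all $p$ covariates absorb an error of order $1/K$ in the direction, so no finer grid of directions is needed. Let $\widehat\lambda_K=f_{\widehat\theta,\widehat{\mathbf c}}$, where $(\widehat\theta,\widehat{\mathbf c})$ minimizes

$$\int_Wf_{\theta,\mathbf c}^2-2\sum_{s\in X}f_{\theta,\mathbf c}(s)+|\mathbf c|^2. \tag{2.1}$$

We choose $K$ by a variant of the rule of Lepski (1990), in which differences are compared with the bias instead of the noise. Put $A=2^\nu L$, and let $K$ and $K'$ range over the powers of two in $[1,N]$. Define

$$\widehat K=\max\{K:\ \|\widehat\lambda_K-\widehat\lambda_{K'}\|\le4AK'^{-\nu}\text{ for all }K'<K\}. \tag{2.2}$$

The estimator $\widehat\lambda=\widehat\rho(\mathbf Z^{\mathrm T}\widehat{\boldsymbol\beta})$ is a point of the compact set $\mathcal F$ nearest to $\widehat\lambda_{\widehat K}$. It uses $\nu$ and $L$, but no information about the dependence in $X$.

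## 3. Theoretical Results

Let $Q_l$ be the $l$th factorial cumulant measure of $X$ (Daley and Vere-Jones (2003, Ch. 5)). For example, $Q_2$ has density $\lambda(s)\lambda(t)\{g(s,t)-1\}$ when the pair correlation function $g$ exists. Throughout, $p\ge2$, $k\ge2$,

$$j=\lfloor k/2\rfloor,\qquad d=\max\Big\{1,\frac{p-1+\lceil j/2\rceil}{j}\Big\},\qquad r_N=N^{-\nu/(2\nu+d)}.$$

This $d$ agrees with (1.2). We write $\mathrm{Poi}_\lambda$ for the law of the Poisson process with intensity $\lambda$.

### 3.1. Assumptions

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p,\nu,L,k$ and the constants in the assumptions in force, but not otherwise on $W$ or $\mathbf Z$.

A1. The window $W$ is a bounded Borel set of area $N\ge1$, and $\mathbf Z$ is measurable with $|\mathbf Z(s)|\le1$.

A2. The process has intensity $\lambda\in\mathcal F$, $E\{X(W)^k\}<\infty$, and for a constant $B\ge0$,
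$$|Q_l|(ds\times W^{l-1})\le B\,ds,\qquad 2\le l\le k.$$

A3. We have $2\nu+d>p$. There are constants $\gamma\in(1/(2\nu+d),1/p)$ and $C_Z$ such that, with $\varepsilon=N^{-\gamma}$, the preimage under $\mathbf Z$ of each cube $\varepsilon(m+[0,1)^p)$, $m\in\mathbb Z^p$, has area at most $C_ZN\varepsilon^p$.

Let $\mathcal P_k(B)$ be the class of laws satisfying A2. The minimax risk is

$$R_k(B)=\inf_{\widetilde\lambda}\ \sup_{P\in\mathcal P_k(B)}E_P\|\widetilde\lambda-\lambda\|^2 .$$

**Remark 1.** Assumption A2 is the usual finite-order cumulant condition, as in condition (K3) of Lin et al. (2025). The class $\mathcal P_k(0)$ consists of the processes whose product density of order $l$ is $\lambda(s_1)\cdots\lambda(s_l)$ for each $l\le k$.

**Remark 2.** Assumption A3 is used only for lower bounds. Suppose that $W$ is a growing square and that $\mathbf Z$ is a stationary field with a bounded marginal density and a finite range of dependence. Then the area bound in A3 holds with probability tending to one, for any $\gamma<1/p$. Indeed, each area is a sum of $[0,1]$-valued contributions from unit squares, which fall into a bounded number of independent families. Its mean is $O(N^{1-\gamma p})$, so Bernstein's inequality and a union bound apply.

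### 3.2. Rate of convergence

**Theorem 1.** *Under Assumptions A1 and A2, $E\|\widehat\lambda-\lambda\|^2\le Cr_N^2$.*

**Proof.** Put $\xi(f)=\sum_{s\in X}f(s)-\int_Wf\lambda$, and first fix $K$. Let

$$J_\theta=\min_{\mathbf c}\{N\|f_{\theta,\mathbf c}-\lambda\|^2+|\mathbf c|^2\},$$

attained at $\mathbf c_\theta$, and write $f_\theta=f_{\theta,\mathbf c_\theta}$. With $\phi_{\theta b}=1_{W_{\theta b}}\phi(\mathbf Z)$ and $H_{\theta b}=I+\int_W\phi_{\theta b}\phi_{\theta b}^{\mathrm T}$, define

$$T_\theta=\sum_{b=1}^K\xi(\phi_{\theta b})^{\mathrm T}H_{\theta b}^{-1}\xi(\phi_{\theta b}),\qquad U_\theta=\frac{\xi(f_\theta-\lambda)}{(J_\theta+1)^{1/2}}.$$

Completing the square shows that the minimum of (2.1) over $\mathbf c$ is $J_\theta-2\xi(f_\theta-\lambda)-T_\theta$, plus a term free of $\theta$. It also shows that the minimizer $\widehat{\mathbf c}_\theta$ satisfies

$$N\|f_{\theta,\widehat{\mathbf c}_\theta}-\lambda\|^2+|\widehat{\mathbf c}_\theta|^2=J_\theta+T_\theta. \tag{3.1}$$

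Choose $\theta^*\in\Theta_K$ within $1/K$ of $\boldsymbol\beta$. On $W_{\theta^*b}$, the index $\mathbf Z^{\mathrm T}\boldsymbol\beta$ is within $2/K$ of the midpoint of the $b$th interval. The degree-$r$ Taylor polynomial of $\rho$ at that midpoint, evaluated at $z^{\mathrm T}\boldsymbol\beta$, is a polynomial in $z$ with bounded coefficients. Hence $J_{\theta^*}\le NA^2K^{-2\nu}+CK$.

Compare the criterion at $\widehat\theta$ and $\theta^*$, and use $2|U|(J+1)^{1/2}\le(J+1)/2+2U^2$. This gives

$$J_{\widehat\theta}\le3J_{\theta^*}+2T_{\widehat\theta}+8\max_\theta U_\theta^2+2 .$$

By (3.1),

$$\|\widehat\lambda_K-\lambda\|^2\le3A^2K^{-2\nu}+V_K,\qquad V_K=\frac CN\Big(K+\max_\theta T_\theta+\max_\theta U_\theta^2\Big). \tag{3.2}$$

Each coordinate $\psi$ of $H_{\theta b}^{-1/2}\phi_{\theta b}$ is supported in $W_{\theta b}$ and satisfies $\int\psi^2\le1$ and $|\psi|\le C$. Thus $T_\theta$ is a sum of a bounded number of statistics of the kind treated in Lemma A.1. Since $|f_\theta-\lambda|\le C|\mathbf c_\theta|+L\le C(J_\theta+1)^{1/2}$, that lemma also applies to $U_\theta^2$, with a single function. For any finite family of nonnegative variables,

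$$E\max T\le\max ET+\Big\{\sum E(T-ET)_+^j\Big\}^{1/j}.$$

It follows that

$$EV_K\le\frac CN\big\{K+(K^{p-1}K^{\lceil j/2\rceil})^{1/j}\big\}\le\frac{CK^d}{N}. \tag{3.3}$$

Now call $K$ good if $\|\widehat\lambda_K-\lambda\|\le2AK^{-\nu}$. If all powers of two up to $K$ are good, then $\widehat K\ge K$. In that case $\|\widehat\lambda_{\widehat K}-\lambda\|\le6AK^{-\nu}$, and so $\|\widehat\lambda-\lambda\|\le12AK^{-\nu}$.

Let $K_*$ be the largest power of two not exceeding $N^{1/(2\nu+d)}$. Suppose that some $K\le K_*$ is not good, and let $K_0$ be the first such value. Then $\|\widehat\lambda-\lambda\|\le CK_0^{-\nu}$, by the preceding paragraph if $K_0>1$ and by boundedness of $\mathcal F$ if $K_0=1$. Also $V_{K_0}>A^2K_0^{-2\nu}$ by (3.2). In all cases, therefore,

$$\|\widehat\lambda-\lambda\|^2\le CK_*^{-2\nu}+C\sum_{K\le K_*}V_K,$$

where the sum is over powers of two. Taking expectations and using (3.3) completes the proof. ∎

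### 3.3. Detection of a covariate effect

We measure the size of a covariate effect by $\mathrm{sd}(\lambda)=\inf_{a\in\mathbb R}\|\lambda-a\|$. By Theorem 1 and Markov's inequality, a test based on $\mathrm{sd}(\widehat\lambda)$ separates constant intensities from those with $\mathrm{sd}(\lambda)\ge Cr_N$. Its error probabilities are uniformly small over $\mathcal P_k(B)$ when $C$ is large. The next result gives the converse.

**Theorem 2.** *Suppose that Assumptions A1 and A3 hold and that $d>1$. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $N$, there exist a prior $\Pi$ on $\{\lambda\in\mathcal F:\mathrm{sd}(\lambda)\ge c_\delta r_N\}$ and a point process law $P^*$ whose product densities of orders $1,\dots,k$ all equal one, with*

$$\sup_{\mathcal E}\Big|P^*(\mathcal E)-\int\mathrm{Poi}_\lambda(\mathcal E)\,\Pi(d\lambda)\Big|\le\delta ,$$

*the supremum being over all events.*

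**Proof.** We reduce the problem to a vector of counts, and show that the prior barely increases the expectation of any nonnegative polynomial of degree $k$ in the counts. Duality then produces $P^*$.

*Step 1: the prior.* Let $K=\lfloor N^{1/(2\nu+d)}\rfloor$ and $D=6K$, and let $M$ be the cardinality of $\Theta_K$. With the Fejér kernel $\Phi_K(x)=\sum_{|l|<K}(1-|l|/K)e^{\mathrm ilx}$, put

$$e_b(x)=K^{-1/2}\cos\{2K(x-x_b)\}\,\Phi_K(x-x_b),\qquad x_b=2\pi b/D,\quad b=1,\dots,D.$$

For $v=(v_{\theta b})\in\mathbb R^{MD}$, regarded as $M$ blocks of length $D$, put

$$h_v(z)=\sum_{\theta\in\Theta_K}\sum_{b=1}^Dv_{\theta b}\,e_b(z^{\mathrm T}\theta). \tag{3.4}$$

Lemma A.5 provides a partition of unity $(w_i)_{i\in\mathcal I}$ on $W$, with masses $a_i=\int w_i\in(0,C_ZN\varepsilon^p]$. It also provides a matrix $S$ such that $\sum_i(Sv)_iw_i$ approximates $h_v(\mathbf Z)$, and $|Sv|^2\le C\varepsilon^{-p}|v|^2$. With $\delta_k$ from Lemma A.3, set

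$$\sigma^2=\frac{\delta_k}{2C_ZN\varepsilon^p},\qquad \tau=c_1N^{-1/2},$$

where $c_1>0$ is so small that $\tau^2SS^{\mathrm T}\preceq\sigma^2I$. Since $\gamma p<1$, $\sigma$ decreases as a power of $N$.

By Lemma A.2 there is a finitely supported law on $\mathbb R$ with the first $k$ standard normal moments. Let $\zeta\in\mathbb R^D$ have independent coordinates with this law. Let $\zeta^\theta\in\mathbb R^{MD}$ have $\zeta$ in block $\theta$ and zeros elsewhere. Draw $\theta$ uniformly from $\Theta_K$, independently of $\zeta$. For an amplitude $u\in[0,1]$, put

$$t=u^2c_0K^{d-1},\qquad v=\tau\sqrt t\,\zeta^\theta,\qquad\lambda=1+h_v(\mathbf Z). \tag{3.5}$$

Here $c_0>0$ is a small constant, no larger than the one in Lemma A.4.

The link of $\lambda$ is one plus a trigonometric polynomial of degree less than $3K$. By Lemma A.5(a), this polynomial is bounded by $C\tau\sqrt{tK}\le C\sqrt{c_0}K^{-\nu}$. By Bernstein's inequality for trigonometric polynomials, each derivative multiplies the bound by at most $3K$. Hence $\lambda\in\mathcal F$ when $c_0$ is small. Lemma A.5(b) gives, for large $N$,

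$$|Sv|_\infty\le CK^{-\nu},\qquad\int_W\Big|\lambda-1-\sum_i(Sv)_iw_i\Big|\le N^{-1}. \tag{3.6}$$

By Lemma A.5(a) and (c), the Gram matrix of the functions $e_b(\mathbf Z^{\mathrm T}\theta)$ has trace at least $2K$ and bounded operator norm. Centering these functions subtracts a rank-one matrix dominated by the Gram matrix. Thus $\mathrm{sd}(\lambda)^2=\tau^2t\,\zeta^{\mathrm T}\Gamma_\theta\zeta$, where $\Gamma_\theta$ has bounded operator norm and trace at least $2K-C$. Given $\theta$, the quadratic form has variance $O(K)$. For fixed $u>0$, Chebyshev's inequality now yields

$$\Pr\{\mathrm{sd}(\lambda)^2\ge\tau^2tK\}\to1,\qquad\text{and}\qquad\tau^2tK\ge cu^2r_N^2 . \tag{3.7}$$

*Step 2: from counts to Gaussian variables.* For $y\in[-1,1]^{\mathcal I}$, let $P_y$ be the law of independent Poisson counts $n_i$ with means $a_i(1+y_i)$. Let $\bar P_u$ be the average of $P_{Sv}$ under (3.5). We write $PF$ for the expectation of $F$ under $P$.

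Fix a polynomial $F$ of degree at most $k$ that is nonnegative on $\mathbb N_0^{\mathcal I}$. All bounds below are uniform in $F$.

By Lemma A.3 there are independent counts $n_i''$ whose factorial cumulants of orders $1,\dots,k$ are

$$a_i/2,\quad-\sigma^2a_i^2,\quad0,\ \dots,\ 0 .$$

The lemma applies because $2\sigma^2a_i\le\delta_k$ and, for large $N$, $4\sigma^2\le\delta_k$. For $|y|_\infty\le1/2$, let $n_i'$ be further independent Poisson counts with means $a_i(1/2+y_i)$, and put $G(y)=EF(n'+n'')$. Then $G$ is a polynomial of degree at most $k$, nonnegative on $\{|y|_\infty\le1/2\}$. We extend it to $\mathbb R^{\mathcal I}$ as a polynomial.

For a standard normal vector $\mathbf g$,

$$EG(y+\sigma\mathbf g)=P_yF. \tag{3.8}$$

It suffices to check (3.8) for products of falling factorials. For these it follows, coordinate by coordinate, from the coefficients of $1,x,\dots,x^k$ in the identity

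$$E\exp\{a_i(\tfrac12+y_i+\sigma g_i)x\}\cdot\exp(\tfrac12a_ix-\tfrac12\sigma^2a_i^2x^2)=\exp\{a_i(1+y_i)x\}.$$

Write $\|G\|_q^q=E|G(\sigma\mathbf g)|^q$. Gaussian hypercontractivity states that $\|G\|_4\le3^{k/2}\|G\|_2$ (Janson (1997, Ch. 5)). With Hölder's inequality this gives $\|G\|_2\le3^k\|G\|_1$. Moreover,

$$\|G\|_1\le EG(\sigma\mathbf g)+2\|G\|_2\Pr(\sigma|\mathbf g|_\infty>1/2)^{1/2}=P_0F+o(1)\|G\|_2 .$$

Therefore, for large $N$,

$$\|G\|_2\le C\,P_0F. \tag{3.9}$$

*Step 3: domination.* Fix $u\in(0,1]$. Take the random set $\mathcal J\subset\Theta_K$ and the vector $\eta\in\mathbb R^{MD}$ of Lemma A.4, independent of $\mathbf g$, and put

$$Y=\tau S\eta+(\sigma^2I-\tau^2SS^{\mathrm T})^{1/2}\mathbf g .$$

Up to order $k$, $Y$ has the moments of $\sigma\mathbf g$. Conditionally on $\theta\in\mathcal J$, it has those of $\sigma\mathbf g+\tau\sqrt tS\zeta^\theta$. Since $\Pr(\theta\in\mathcal J)=1/M$, (3.8) gives

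$$EG(Y)=P_0F,\qquad E\{\#\mathcal J\cdot G(Y)\}=\bar P_uF. \tag{3.10}$$

By Lemma A.4(a), (b) and (3.6), each $Y_i$ is the sum of a term bounded by $CK^{-\nu}$ and a centered sub-Gaussian term with variance proxy $2\sigma^2$. As $\#\mathcal I\le CN$, it follows that

$$\Pr(|Y|_\infty>1/2)\le CNe^{-c/\sigma^2},\qquad E(1+|Y|_\infty/\sigma)^{2k}\le N^C.$$

Expanding $G$ in orthonormal Hermite polynomials gives $|G(y)|\le N^C(1+|y|_\infty/\sigma)^k\|G\|_2$. The negative part $G_-$ vanishes on $\{|y|_\infty\le1/2\}$, so the Cauchy–Schwarz inequality yields $EG_-(Y)=o(1)\|G\|_2$. Since $\#\mathcal J\le C$, (3.9) and (3.10) imply

$$0\le\bar P_uF\le C\,EG_+(Y)=C\{P_0F+EG_-(Y)\}\le C\,P_0F. \tag{3.11}$$

The function $u\mapsto\bar P_uF$ is a polynomial of degree at most $k$, equal to $P_0F$ at zero. Apply (3.11) at $u=1/k,2/k,\dots,1$. Lagrange interpolation bounds the derivative on $[0,1]$ by $C_2P_0F$, for a constant $C_2\ge1$. Now fix $u=\delta/(2C_2)$. Then

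$$\bar P_uF\le(1+\delta/2)P_0F \tag{3.12}$$

for every polynomial $F$ of degree at most $k$ that is nonnegative on $\mathbb N_0^{\mathcal I}$.

*Step 4: the process.* On polynomials of degree at most $k$, define

$$\Lambda=\frac2\delta\{P_0-(1-\delta/2)\bar P_u\}.$$

Then $\Lambda1=1$. By (3.12), $\Lambda F\ge(\delta/2)P_0F>0$ for every nonzero $F$ that is nonnegative on $\mathbb N_0^{\mathcal I}$. Lemma A.2 represents $\Lambda$ by a probability law on $\mathbb N_0^{\mathcal I}$. The law $(1-\delta/2)\bar P_u+(\delta/2)\Lambda$ then has the moments of $P_0$ up to order $k$.

Draw counts from this law and, for each $i$, place $n_i$ independent points in $W$ with density $w_i/a_i$. Let $P^*$ be the law of the resulting process. Under this placement, the product density of order $l$ depends only on the moments of the counts up to order $l$. Counts with law $P_y$ produce the Poisson process with intensity $1+\sum_iy_iw_i$. Hence the first $k$ product densities of $P^*$ equal one.

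Finally, $P^*$ is within $\delta/2$ in total variation of the Poisson mixture generated by $\bar P_u$. The distance between two Poisson laws is at most the $L^1$ distance between their intensities. By (3.6), we may therefore replace $1+\sum_i(Sv)_iw_i$ by $\lambda$ at a cost of $1/N$. Let $\Pi$ be the law of $\lambda$ conditioned on the event in (3.7). This costs a further $o(1)$ and completes the proof. ∎

### 3.4. Minimax optimality

**Theorem 3.** *Under Assumptions A1 and A3, for every fixed $B\ge0$ and all large $N$,*

$$cN^{-2\nu/(2\nu+d)}\le R_k(0)\le R_k(B)\le CN^{-2\nu/(2\nu+d)}.$$

**Proof.** The upper bound is Theorem 1. Suppose that $d>1$, and apply Theorem 2 with $\delta=1/2$. For an estimator $\widetilde\lambda$, let $\mathcal E=\{\|\widetilde\lambda-1\|\ge c_\delta r_N/2\}$. Then

$$P^*(\mathcal E)+\int\mathrm{Poi}_\lambda(\mathcal E^c)\,\Pi(d\lambda)\ge1/2 .$$

On $\mathcal E^c$ we have $\|\widetilde\lambda-\lambda\|\ge c_\delta r_N/2$ for $\Pi$-almost every $\lambda$. All these laws belong to $\mathcal P_k(0)$, so $R_k(0)\ge c_\delta^2r_N^2/16$.

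For $d=1$ the classical hypercube argument for Poisson processes suffices (Tsybakov (2009, Ch. 2)). Let $K=\lfloor N^{1/(2\nu+1)}\rfloor$, and cut $[-1,1]$ into intervals of length $1/K$. By A3, the first covariate $Z_1$ falls in any one of them on an area of at most $CN/K$. One of the three families formed by taking every third interval accounts for an area of at least $N/3$.

For each interval in that family, take a rescaled smooth bump $\chi_b$ with values in $[0,1]$, equal to one on the interval and supported inside the union of it and its neighbors. With $a=cK^{-\nu}$ and $c$ small, the intensities $1+a\sum_b\omega_b\chi_b(Z_1)$, $\omega_b\in\{0,1\}$, lie in $\mathcal F$. Changing one $\omega_b$ gives a Kullback–Leibler divergence of at most $Ca^2N/K\le1/2$, and hence a total variation distance of at most $1/2$. The supports are disjoint, so the Bayes risk for independent uniform $\omega_b$ is at least $(a^2/16)\sum_b\|\chi_b(Z_1)\|^2\ge a^2/48$. ∎

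If $\nu>(p-1)/2$ and the area bound in A3 holds for some $\gamma\in(1/(2\nu+1),1/p)$, then Theorem 3 applies to every $k\ge2$. The one-dimensional rate is then attainable if and only if $k\ge4(p-1)$.

### 3.5. Links of arbitrary smoothness

For $k\in\{2,3\}$ the condition $2\nu+d>p$ always holds. For fixed $\nu$ and $k\ge4$ it fails when $p$ is large. A simpler construction shows that the curse of dimensionality persists in that case.

Suppose that $W$ consists of $N\ge2$ unit pixels, on which $\mathbf Z$ takes constant values $z_1,\dots,z_N$. Let $\Delta$ be the smallest distance between two sums $z_{i_1}+\dots+z_{i_j}$ with different multisets of indices.

**Theorem 4.** *For such covariates, under Assumption A1, $R_k(B)\ge c\Delta^{2\nu}$ for every $\nu>0$ and $B>0$. If the $z_i$ are drawn independently from a fixed bounded density on the unit ball, then for each $\delta\in(0,1)$ there is $c_\delta>0$ such that, with probability at least $1-\delta$,*

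$$R_k(B)\ge c_\delta N^{-4\nu j/p}.$$

**Proof.** We may assume $\Delta>0$. Let $\omega\in\mathbb R^p$ have a characteristic function vanishing outside the open unit ball. Let $\vartheta$ be uniform on $[0,2\pi]$ and independent of $\omega$. Put $\vartheta_i=\omega^{\mathrm T}z_i/\Delta+\vartheta$.

For a nonzero integer vector $(m_i)$ with $\sum|m_i|\le k$, we claim that $E\exp(\mathrm i\sum m_i\vartheta_i)=0$. If $\sum m_i\ne0$, average over $\vartheta$. Otherwise the positive and negative parts of $(m_i)$ have the same size, at most $j$. Then $|\sum m_iz_i|\ge\Delta$, and we average over $\omega$. Consequently the variables $\cos\vartheta_i$ have, up to order $k$, the joint moments of independent centered variables.

Let $P$ be the law of the Cox process with random intensity $\lambda=1+a\cos\vartheta_i$ on pixel $i$, where $a=c\Delta^\nu$. The factorial cumulant densities of a Cox process are the joint cumulants of its random intensity. For orders $2,\dots,k$, they vanish here unless all arguments lie in one pixel, and are then $O(a^2)$. Since $\Delta\le2j$, a small $c$ ensures that $P\in\mathcal P_k(B)$, with intensity one.

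Given $\omega$, the variable $a^{-2}\|\lambda-1\|^2$ lies in $[0,1]$ and has mean $1/2$. It is thus at least $1/4$ with probability at least $1/3$. Hence, with probability at least $1/4$, both $|\omega|\le C$ and $\|\lambda-1\|\ge a/2$. Every such realization $\lambda$ belongs to $\mathcal F$ when $c$ is small. With $\mathcal E=\{\|\widetilde\lambda-1\|\ge a/4\}$, we obtain $P(\mathcal E)+\sup\mathrm{Poi}_\lambda(\mathcal E^c)\ge1/4$, where the supremum is over these realizations. Therefore $R_k(B)\ge a^2/128$.

For independent $z_i$, a union bound over pairs of multisets gives $\Pr(\Delta<x)\le CN^{2j}x^p$. The second assertion follows. ∎

For such covariates, the exponents in Theorems 1 and 4 both tend to zero as $p\to\infty$, and their ratio tends to two.

## 4. Implementation

For given $K$ and $\theta$, the minimizer of (2.1) is

$$\widehat{\mathbf c}_b=H_{\theta b}^{-1}\sum_{s\in X\cap W_{\theta b}}\phi(\mathbf Z(s)).$$

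Thus $\widehat\lambda_K$ requires solving $O(K^p)$ linear systems of fixed size. For pixel covariates, the integrals in $H_{\theta b}$ and in (2.2) are finite sums. If only the intensity is wanted, the projection on $\mathcal F$ may be replaced by truncation of $\widehat\lambda_{\widehat K}$ to $[0,L]$. The proof of Theorem 1 applies without change.

## 5. Discussion

Our lower bounds concern uniform performance and the detection of weak effects. They are compatible with faster convergence at a fixed nonconstant link. Suppose, for instance, that a pilot estimate of $\boldsymbol\beta$ has error $O_P(1/K)$, with $K\asymp N^{1/(2\nu+1)}$. With high probability, the nearest point of $\Theta_K$ is then one of boundedly many fixed directions, and (3.1) gives the one-dimensional rate in probability already for $k=2$. The excess of $d$ over one is therefore the cost of finding the direction.

Fang and Loh (2017) suggested additive models as another way to relax log-linearity. An intensity that is a sum of $p$ smooth univariate functions is approximated by one linear space of dimension $O(K)$. Projection on that space has variance $O(K/N)$ when $k=2$, so the one-dimensional rate holds under second-order assumptions alone. Additive and single-index structure give the same rate for Poisson data, but differ sharply under the conditions of Theorem 3 when $k<4(p-1)$.

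We have not determined the exact rate when $d>1$ and $2\nu+d\le p$, and we have not treated adaptation to $\nu$. The least favorable processes depend on $W$ and $\mathbf Z$, and we do not claim that they are mixing. Classes defined by mixing coefficients may have different minimax rates.

## Appendix

**Lemma A.1.** *Assume A2. Let $\psi_1,\dots,\psi_K$ have disjoint supports, with $\int\psi_b^2\le1$ and $|\psi_b|\le C$. Put $T=\sum_b\xi(\psi_b)^2$. Then $ET\le CK$ and $E(T-ET)_+^j\le CK^{\lceil j/2\rceil}$.*

**Proof.** For $2\le m\le k$, the joint cumulant of $\xi(f_1),\dots,\xi(f_m)$ is $\int f_1(s_1)\cdots f_m(s_m)\,d\kappa_m$. The measure $\kappa_m$ is a finite sum of the measures $\lambda\,ds,Q_2,\dots,Q_m$, placed on diagonals of $W^m$. By A2, every one-point marginal of $|\kappa_m|$ is at most $C\,ds$. Hence

$$\int|f_1(s_1)f_2(s_2)|\,d|\kappa_m|\le C\Big(\int f_1^2\int f_2^2\Big)^{1/2}. \tag{A.1}$$

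In particular $ET\le CK$. Put $\Psi=\sum_b|\psi_b|$, so that $\Psi\le C$ and $\int\Psi^2\le K$.

Let $l\le j$. Expand $E(T-ET)^l$ as a sum over indices $b_1,\dots,b_l$, each of which occupies two of $2l$ positions. The moment–cumulant formula gives a sum over partitions of these positions. Because of the centering, no block is a singleton, and no block consists of just the two positions of one index.

Fix such a partition. For a block of size $m$, sum its cumulant over the indices that have both positions in the block. The result is an array in the remaining indices of the block, which we call free. We claim that its Frobenius norm is at most $CK^{m/4}$.

If there is no free index, then $m\ge4$, and the array is a number bounded by $\int\Psi(s_1)\cdots\Psi(s_m)\,d|\kappa_m|\le CK$. Otherwise, pair the array with any array of Frobenius norm one. Let $v_b$ be the largest absolute entry of the latter whose first free index is $b$. Then $\sum v_b^2\le1$. By (A.1) and disjointness of the supports, the pairing is at most

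$$\int\Big\{\sum_bv_b|\psi_b(s_1)|\Big\}\Psi(s_2)\cdots\Psi(s_m)\,d|\kappa_m|\le CK^{1/2}.$$

Since $m\ge2$, the claim follows.

Every free index occurs in exactly two arrays. Repeated use of the Cauchy–Schwarz inequality bounds the sum over the free indices by the product of the Frobenius norms. The block sizes add to $2l$, so

$$|E(T-ET)^l|\le CK^{l/2},\qquad l\le j.$$

This proves the lemma for even $j$. For odd $j$, nonnegativity of $T$ gives

$$(T-ET)_+^j\le T(T-ET)^{j-1}=(T-ET)^j+ET\,(T-ET)^{j-1}.$$

The right side has expectation at most $CK^{(j+1)/2}$. ∎

The next lemma is a standard fact about moment spaces.

**Lemma A.2.** *Let $\mathcal X\subset\mathbb R^m$, and let $\Lambda$ be a linear functional on the polynomials of degree at most $l$, with $\Lambda1=1$. Suppose that $\Lambda F>0$ for every nonzero such $F$ that is nonnegative on $\mathcal X$. Then there is a finite set $\mathcal X_0\subset\mathcal X$ such that $\Lambda$, and every sufficiently close $\Lambda'$ with $\Lambda'1=1$, is the expectation under a probability law on $\mathcal X_0$.*

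**Proof.** Map $\mathcal X$ into Euclidean space by the nonconstant monomials, and identify $\Lambda$ with its values on them. If $\Lambda$ were not interior to the convex hull of the image, a separating or supporting hyperplane would give a nonzero $F$ with $F\ge0$ on $\mathcal X$ and $\Lambda F\le0$. So $\Lambda$ is interior to a simplex contained in that hull. Each vertex of the simplex is a convex combination of finitely many image points. ∎

**Lemma A.3.** *There is $\delta_k>0$ with the following property. If $\mu>0$ and $0<v\le\delta_k\min(\mu,\mu^2)$, then some law on $\mathbb N_0$ has factorial cumulants $\mu,-v,0,\dots,0$ of orders $1,\dots,k$.*

**Proof.** Let $\pi_\mu(n)$ be the Poisson probabilities, and define

$$\pi(n)=\sum_{l=0}^{2k}\frac{(-v/2)^l}{l!}\,\partial_\mu^{2l}\pi_\mu(n).$$

Then

$$\sum_n\pi(n)(1+x)^n=e^{\mu x}\sum_{l=0}^{2k}\frac{(-vx^2/2)^l}{l!},$$

which agrees with $\exp(\mu x-vx^2/2)$ to order $k$. It remains to show that $\pi\ge0$.

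Put $y=\sqrt v\,(n-\mu)/\mu$ and $q_l=v^{l/2}\partial_\mu^l\pi_\mu(n)/\pi_\mu(n)$. The recurrence for the Charlier polynomials reads

$$q_0=1,\qquad q_1=y,\qquad q_{l+1}=\Big(y-\frac{l\sqrt v}{\mu}\Big)q_l-\frac{lv}{\mu}q_{l-1}.$$

Thus $q_l$ is a monic polynomial of degree $l$ in $y$, whose other coefficients are $O(\sqrt{\delta_k})$. Consequently

$$\frac{\pi(n)}{\pi_\mu(n)}\ge\sum_{l=0}^{2k}\frac{(-y^2/2)^l}{l!}-C\sqrt{\delta_k}\,(1+|y|)^{4k}.$$

A Taylor polynomial of the exponential function of even degree is strictly positive on $\mathbb R$. The sum is therefore at least $c(1+|y|)^{4k}$, and a small $\delta_k$ makes $\pi$ nonnegative. ∎

**Lemma A.4.** *Let $d>1$, and let $D$, $M$ and $\zeta$ be as in the proof of Theorem 2. There is $c_0>0$ such that the following holds when $t=c'K^{d-1}$, $c'\in(0,c_0]$ is fixed, and $K$ is large. There are a random set $\mathcal J\subset\Theta_K$ and a random vector $\eta=(\eta_\theta)\in\mathbb R^{MD}$ with these properties.*

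*(a) $\#\mathcal J\le C$, and $\Pr(\theta\in\mathcal J)=1/M$ for each $\theta$.*

*(b) $\eta_\theta=\eta_\theta^\circ+\sqrt t\,\zeta_\theta1\{\theta\in\mathcal J\}$, where the $\zeta_\theta$ are copies of $\zeta$. Given $\mathcal J$, the $\eta_\theta^\circ$ are independent and satisfy $E(e^{x^{\mathrm T}\eta_\theta^\circ}\mid\mathcal J)\le e^{|x|^2}$.*

*(c) Up to order $k$, $\eta$ has the moments of a standard normal vector $\mathbf g$. Conditionally on $\theta\in\mathcal J$, it has those of $\mathbf g+\sqrt t\,\zeta^\theta$, with independent summands.*

**Proof.** Put $q=1/M$. We first find a rotation-invariant law $\mu_0$ on $\{x\in\mathbb R^D:|x|^2\le2D\}$ such that

$$(1-q)\mu_0+q\,\mathcal N(0,(1+t)I)\quad\text{has the moments of }\mathcal N(0,I)\text{ up to order }k. \tag{A.2}$$

By rotation invariance, and since $k\le2j+1$, it suffices to match the first $j$ moments of $U=(|x|^2-D)/\sqrt{2D}$. Let $E_0$ and $E_1$ denote expectation under $\mathcal N(0,I)$ and $\mathcal N(0,(1+t)I)$.

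Under $E_0$, the moments of $U$ tend to the standard normal moments. Put $H=t\sqrt{D/2}$. Since $t\to\infty$,

$$E_1U^l=E_0\{H+(1+t)U\}^l=H^l\{1+o(1)\}.$$

The identity $(d-1)j=p-1-\lfloor j/2\rfloor$ gives

$$qt^j\le Cc_0^jK^{-\lfloor j/2\rfloor}. \tag{A.3}$$

In particular $qH^j=O(\sqrt K)$, and so $qH^l=O(1/t)\to0$ for $l<j$.

If $j$ is even, (A.3) gives $qE_1U^j\le Cc_0^j$, and we put $q'=0$. If $j$ is odd, we offset the $j$th moment by an atom at $x=0$, where $U=-\sqrt{D/2}$. Its mass is

$$q'=\frac{qE_1U^j}{(D/2)^{j/2}}\le Cc_0^jK^{-(j-1)/2}.$$

This atom cancels $qE_1U^j$ exactly, and contributes at most $Cc_0^j$ in absolute value to each moment of order $0,\dots,j-1$.

In either case, consider the functional

$$F\mapsto\frac{E_0F(U)-qE_1F(U)-q'F(-\sqrt{D/2})}{1-q-q'}$$

on polynomials of degree at most $j$. It maps $1$ to $1$ and is within $Cc_0^j+o(1)$ of the standard normal expectation. For small $c_0$ and large $K$, Lemma A.2 represents it by a law on a fixed finite subset of $\mathbb R$. On this subset, $D+\sqrt{2D}\,U\in[0,2D]$ for large $K$. Mix the corresponding rotation-invariant law with the atom at zero, in proportions $1-q-q'$ to $q'$. The result is a law $\mu_0$ satisfying (A.2).

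Next, the moments of the binomial law with parameters $(M,1/M)$ tend to those of the Poisson law with mean one. By Lemma A.2, for large $M$ its first $k+1$ moments are shared by a law on a fixed finite subset of $\mathbb N_0$. Draw $\#\mathcal J$ from that law, and choose $\mathcal J$ uniformly among the subsets of that size. Any $l\le k+1$ given directions then all belong to $\mathcal J$ with probability $M^{-l}$. Thus any $k+1$ of the events $\{\theta\in\mathcal J\}$ are independent, and (a) holds.

Given $\mathcal J$, take all the $\eta_\theta^\circ$ and $\zeta_\theta$ independent. Let $\eta_\theta^\circ$ be standard normal for $\theta\in\mathcal J$, and have law $\mu_0$ otherwise. The uniform law on a sphere of radius $R$ in $\mathbb R^D$ has moment generating function at most $\exp\{R^2|x|^2/(2D)\}$. This proves (b).

A block with $\theta\in\mathcal J$ has the moments of $\mathcal N(0,(1+t)I)$ up to order $k$. A monomial of degree at most $k$ involves at most $k$ blocks. Hence (c) follows from (A.2) and the independence of any $k+1$ membership events. ∎

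**Lemma A.5.** *Assume A1 and A3, and use the notation of (3.4). For large $N$ the following hold.*

*(a) For all $x$, $\sum_b|e_b(x)|\le6\sqrt K$ and $\sum_be_b(x)^2\ge2K$.*

*(b) There are at most $C\varepsilon^{-p}$ nonnegative functions $w_i$ on $W$, with $\sum w_i=1$ almost everywhere and $0<\int w_i\le C_ZN\varepsilon^p$, and a matrix $S$ with $|Sv|^2\le C\varepsilon^{-p}|v|^2$ for all $v$. If $v$ has only one nonzero block, then*

$$|Sv|_\infty\le C\sqrt K\,|v|_\infty,\qquad\Big|h_v(\mathbf Z)-\sum_i(Sv)_iw_i\Big|\le N^{-2}|v|_\infty\quad\text{almost everywhere}.$$

*(c) If $v$ has only one nonzero block, then $\|h_v(\mathbf Z)\|\le C|v|$.*

**Proof.** Averaging a trigonometric polynomial of degree less than $D$ over the shifts $x_b$ gives its constant term. Apply this to $\Phi_K\ge0$ and to $e_D^2$. We obtain $\sum_b|e_b|\le D/\sqrt K$ and

$$\sum_be_b^2=3\sum_{|l|<K}(1-|l|/K)^2\ge2K,$$

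which is (a).

By A3, $\varepsilon K$ decreases as a power of $N$. Fix an integer $R$ with $\sqrt K(\varepsilon K)^{R+1}=o(N^{-2})$. On each cube $\varepsilon(m+[0,1)^p)$ that meets the unit ball, take the tensor-product Bernstein basis of degree $R$ in each variable, extended by zero. These functions are nonnegative and sum to one on the cube. Let the $w_i$ be their compositions with $\mathbf Z$, omitting those with integral zero. The bound on $\int w_i$ is A3.

On each cube, expand the degree-$R$ Taylor polynomial of $h_v$ at $\varepsilon m$ in this basis, and let $Sv$ list the coefficients. For an index $i$ belonging to cube $m$,

$$|(Sv)_i|\le C\max_{|\alpha|\le R}\varepsilon^{|\alpha|}|\partial^\alpha h_v(\varepsilon m)|, \tag{A.4}$$

where $|\alpha|$ is the order of the derivative. If $v$ has one nonzero block, (a) and Bernstein's inequality give $|\partial^\alpha h_v|\le6\sqrt K(3K)^{|\alpha|}|v|_\infty$. The two displayed bounds in (b) follow from (A.4) and Taylor's theorem.

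For the bound on $|Sv|$ we use the classical large sieve argument. Write

$$h_v(z)=\mathrm{Re}\sum_\omega c_\omega e^{\mathrm i\omega^{\mathrm T}z},\qquad\omega=l\theta,\quad K<l<3K,\quad\theta\in\Theta_K .$$

Parseval's identity for the discrete Fourier transform gives $\sum|c_\omega|^2\le6|v|^2$. Distinct frequencies are at distance at least one, because

$$|l\theta-l'\theta'|^2=(l-l')^2+ll'|\theta-\theta'|^2 .$$

Choose a nonnegative Schwartz function $\chi$ that is at least one on $[-2,2]^p$ and whose Fourier transform is supported in the open unit ball. The frequencies differ by at most $6K=o(1/\varepsilon)$, so Poisson summation gives

$$\sum_{m\in\mathbb Z^p}\chi(\varepsilon m)\Big|\sum_\omega c_\omega e^{\mathrm i\varepsilon\omega^{\mathrm T}m}\Big|^2=\varepsilon^{-p}\Big(\int\chi\Big)\sum_\omega|c_\omega|^2 .$$

The same identity applies with $c_\omega$ replaced by $(\mathrm i\varepsilon\omega)^\alpha c_\omega$, and $\varepsilon|\omega|\le1$. Summing the square of (A.4) over $i$ now gives $|Sv|^2\le C\varepsilon^{-p}|v|^2$.

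Finally, Jensen's inequality gives

$$\Big\|\sum_i(Sv)_iw_i\Big\|^2\le N^{-1}\sum_i(Sv)_i^2\int w_i\le C|v|^2 .$$

Together with the approximation in (b), this proves (c). ∎
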